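# A short proof of Frank–Wolfe convergence for upper-$C^{1,\alpha}$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Oliveira proved that the Frank–Wolfe algorithm, with arbitrary Clarke subgradients, finds Clarke-stationary points of an upper-$C^{1,\alpha}$ function ($0<\alpha\le1$) over a compact convex set. The smallest Frank–Wolfe gap tends to zero for vanishing nonsummable stepsizes, and is $\mathcal O(k^{-\alpha/(\alpha+1)})$ for short steps or exact line search. We give an elementary proof with the same hypotheses and constants. It uses no subdifferential calculus, and the rate follows from one summation and one substitution. The argument also yields his directional-stationarity theorem for a modified algorithm applied to finite minima of Hölder smooth functions.

**Keywords** Frank–Wolfe Algorithm, Clarke Subdifferential, Nonconvex Optimization.

## 1 Introduction

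The Frank–Wolfe (FW) algorithm [7] moves at each iteration towards a feasible minimizer of a linear model of the objective. For nonconvex functions with Lipschitz gradient, its stationarity gap decays at the rate $\mathcal O(1/\sqrt k)$ [11]; Hölder gradients are treated in [8]. With subgradients in place of gradients the method can fail, even on convex problems [12]. Guarantees survive when a convex function is subtracted from a smooth one [10], and in particular for concave objectives [13].

De Oliveira [6] studied the problem

$$\min_{x\in X} f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is the minimum of a compact family of functions with $\alpha$-Hölder gradients. His main result [6, Thms. 6 and 7] gives Clarke stationarity and an explicit rate. His proof is the only one we know in this generality. It represents subgradients through the subdifferential formula for max-functions and Carathéodory's theorem. Then, like the smooth analyses in [2, 11], it evaluates the best guaranteed decrease at each iteration, sums these nonlinear expressions, and solves for the gap by cases.

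Our proof draws on three known ideas.

- Subgradients of semiconcave functions can be described by a one-sided inequality. See [3, Chap. 3], the related characterizations in [5], and [1, Prop. 3.2] for $\alpha=1$.
- Line search can be compared with a prescribed stepsize, as is customary in the convex theory [9].
- The smooth FW method with a constant stepsize can be analyzed by a plain summation [14, Thm. 4.7].

We claim no novelty for these ideas. What we offer is a direct derivation of the theorem, in which each is proved in the form needed.

### Contributions and organization

Two observations shorten the argument. First, when the Taylor bound is written in two opposite directions and the results are added, the gradient cancels and Clarke's difference quotient remains. Subgradients therefore need no representation. Second, the adaptive stepsize rules satisfy the descent estimate for *every* trial stepsize. This estimate is linear in the gap, so we can sum first and choose the trial stepsize once, at the end. Nothing is lost in the constants.

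| Step | In [6] | Here |
|---|---|---|
| Descent inequality | Cited max-function formula and Carathéodory's theorem | Sum of two Taylor bounds |
| Rate | Two-case decrease lemma, then a two-case inversion | One sum and one substitution |
| Clarke stationarity | Cited closedness and local boundedness of the subdifferential | Both read off the descent inequality |
| Directional stationarity | Decrease lemma and a cited continuity theorem for the gap | A limit at a fixed trial point and stepsize |

Section 2 characterizes the subdifferential. Section 3 proves the one-step estimate and states the main theorems, whose proofs are completed in the Appendix. Section 4 treats directional stationarity. Appendix A.3 shows that convergence, without a rate, persists when the Hölder condition is dropped. None of the proofs invokes a result from the references.

### Notation

The norm is Euclidean and $D$ is the diameter of $X$. Given $\alpha\in(0,1]$ and $\ell>0$, we write

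$$p:=1+\alpha,\qquad C:=\ell D^{p},\qquad R(h):=\frac{\ell}{p}\|h\|^{p}.$$

Note that $R(sh)/s\to0$ as $s\downarrow0$.

## 2 Definitions, subgradients and stationarity

We work under the hypothesis of [6, Thms. 6 and 7], which is the representation [6, Eq. (3)] of an upper-$C^{1,\alpha}$ function around $X$.

▶ **Assumption 1.** *There are an open set $\mathfrak O\supset X$, a nonempty compact set $U$, and a function $F:\mathfrak O\times U\to\mathbb R$, with $F$ and $\nabla_xF$ jointly continuous, such that for all $x,y\in\mathfrak O$*

$$f(x)=\min_{u\in U}F(x,u),\tag{2a}$$

$$\|\nabla_xF(y,u)-\nabla_xF(x,u)\|\le\ell\|y-x\|^\alpha\quad\text{whenever }u\in I(x)\cup I(y).\tag{2b}$$

*Here $I(x):=\arg\min_{u\in U}F(x,u)$.*

Fix $\delta>0$ so small that the open convex set $W:=\{x:\operatorname{dist}(x,X)<2\delta\}$ has its closure in $\mathfrak O$. Since $U$ is compact, $f$ is continuous on $\mathfrak O$, and hence bounded on $W$.

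The Clarke derivative and subdifferential [4] are defined by

$$f^\circ(x;d):=\limsup_{w\to x,\ s\downarrow0}\frac{f(w+sd)-f(w)}{s},\qquad \partial^{\mathsf C}f(x):=\{g:\langle g,d\rangle\le f^\circ(x;d)\ \ \forall d\in\mathbb R^n\}.$$

A point $\bar x\in X$ is *C-stationary* for (1) if some $g\in\partial^{\mathsf C}f(\bar x)$ satisfies $\langle g,z-\bar x\rangle\ge0$ for all $z\in X$. It is *d-stationary* if the one-sided directional derivative satisfies $f'(\bar x;z-\bar x)\ge0$ for all $z\in X$.

The next result contains everything we need about subgradients.

▶ **Proposition 2.** *Let Assumption 1 hold and let $x\in W$. Then $g\in\partial^{\mathsf C}f(x)$ if and only if*

$$f(x+h)\le f(x)+\langle g,h\rangle+R(h)\quad\text{whenever }x+h\in W.\tag{3}$$

**Proof.** For $w\in W$, choose $u\in I(w)$ and set $v:=\nabla_xF(w,u)$. If $w+h\in W$, then (2a) and (2b) give

$$f(w+h)-f(w)\le F(w+h,u)-F(w,u)=\int_0^1\langle\nabla_xF(w+\sigma h,u),h\rangle\,d\sigma\le\langle v,h\rangle+R(h).\tag{4}$$

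Let $g\in\partial^{\mathsf C}f(x)$ and $x+h\in W$. For $w$ near $x$ and small $s>0$, apply (4) to the increments $-sh$ and $h$. Divide the first inequality by $s$ and add the second. The terms in $v$ cancel, leaving

$$\frac{f(w-sh)-f(w)}{s}\le f(w)-f(w+h)+R(h)+\frac{R(sh)}{s}.$$

Letting $w\to x$ and $s\downarrow0$ yields $-\langle g,h\rangle\le f^\circ(x;-h)\le f(x)-f(x+h)+R(h)$, which is (3).

Conversely, assume (3) and let $d\in\mathbb R^n$. With $h=-sd$ and $w=x-sd$, inequality (3) reads

$$\langle g,d\rangle\le\frac{f(w+sd)-f(w)}{s}+\frac{R(sd)}{s}.$$

Letting $s\downarrow0$ gives $\langle g,d\rangle\le f^\circ(x;d)$. ◀

## 3 The Frank–Wolfe algorithm for upper-$C^{1,\alpha}$ functions

**Algorithm 1** (Frank–Wolfe). Start from $x^0\in X$. For $k=0,1,2,\dots$:

1. Take any $g^k\in\partial^{\mathsf C}f(x^k)$ and any $z^k\in\arg\min_{z\in X}\langle g^k,z\rangle$.
2. Form the direction $d^k=z^k-x^k$ and the gap $\theta_k=-\langle g^k,d^k\rangle\ge0$. Stop if $\theta_k=0$.
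3. Pick $\tau_k\in(0,1]$ and move to $x^{k+1}=x^k+\tau_kd^k$.

By the choice of $z^k$,

$$\langle g^k,z-x^k\rangle\ge-\theta_k\quad\text{for all }z\in X.\tag{5}$$

The algorithm thus stops only at a C-stationary point, and as in [6] we consider runs that do not stop. We write

$$\underline\theta_k:=\min_{0\le j\le k}\theta_j,\qquad \Delta:=f(x^0)-\min_Xf.$$

The two adaptive rules are the short step and exact line search:

$$\text{(i)}\ \ \tau_k=\min\Big\{\Big(\frac{\theta_k}{\ell\|d^k\|^{p}}\Big)^{1/\alpha},1\Big\},\qquad\qquad\text{(ii)}\ \ \tau_k\in\arg\min_{t\in[0,1]}f(x^k+td^k).$$

▶ **Lemma 3.** *Under Assumption 1, the inequality*

$$t\,\theta_k\le f(x^k)-f(x^{k+1})+\frac Cp\,t^{p}\tag{6}$$

*holds for $t=\tau_k$. Under rule (i) or (ii), it holds for every $t\in[0,1]$.*

**Proof.** By (3),

$$f(x^k+td^k)\le f(x^k)-t\theta_k+\frac\ell p\|d^k\|^pt^p\quad\text{for all }t\in[0,1].\tag{7}$$

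At $t=\tau_k$ the left side is $f(x^{k+1})$. Rule (ii) minimizes the left side over $[0,1]$. Rule (i) minimizes the right side, whose derivative $-\theta_k+\ell\|d^k\|^pt^\alpha$ is increasing. Under either rule, $f(x^{k+1})$ is therefore at most the right side for every $t\in[0,1]$. Both claims now follow from $\ell\|d^k\|^p\le C$. ◀

Summing (6) with $t$ equal to the actual stepsizes gives the first theorem below, which is [6, Thm. 6]. Summing it with a fixed $t$ gives the second, which contains [6, Thm. 7]. The sums are carried out in Appendices A.1 and A.2.

▶ **Theorem 4.** *Under Assumption 1, Algorithm 1 with any stepsizes in $(0,1]$ satisfies*

$$\underline\theta_k\le\frac{\Delta+\frac Cp\sum_{j=0}^k\tau_j^{p}}{\sum_{j=0}^k\tau_j}.\tag{8}$$

*Suppose that $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Then $\underline\theta_k\to0$, and if $j(k)\le k$ satisfies $\theta_{j(k)}=\underline\theta_k$, every cluster point of $\{x^{j(k)}\}$ is C-stationary for (1).*

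▶ **Theorem 5.** *Under Assumption 1, Algorithm 1 with rule (i) or (ii) satisfies*

$$\underline\theta_k\le C\max\big\{r_k,\ r_k^{\alpha/p}\big\},\qquad\text{where } r_k:=\frac{p\,\Delta}{\alpha\,C\,(k+1)}.\tag{9}$$

*In particular, $\underline\theta_k=\mathcal O(k^{-\alpha/(\alpha+1)})$. Moreover, $\theta_k\to0$ and every cluster point of $\{x^k\}$ is C-stationary for (1).*

Written out according to whether $r_k>1$, the bound (9) is exactly that of [6]:

$$\underline\theta_k\le\begin{cases}\dfrac{\frac{\alpha+1}{\alpha}\Delta}{k+1}&\text{if }k<\dfrac{\frac{\alpha+1}{\alpha}\Delta}{\ell D^{\alpha+1}}-1,\\[3mm]\left(\dfrac{\frac{\alpha+1}{\alpha}\Delta\,\ell^{1/\alpha}D^{(\alpha+1)/\alpha}}{k+1}\right)^{\frac{\alpha}{\alpha+1}}&\text{otherwise.}\end{cases}$$

## 4 Directional stationarity for finite minima

Suppose now that, on an open set $\mathfrak O\supset X$,

$$f=\min_{1\le i\le q}F_i,\quad\text{where each }\nabla F_i\text{ is }\alpha\text{-Hölder with constant }\ell.\tag{10}$$

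Fix $\epsilon>0$ and let $I_\epsilon(x):=\{i:F_i(x)\le f(x)+\epsilon\}$. The variant introduced in [6] tries one FW step for each nearly active function.

**Algorithm 2** (de Oliveira). Start from $x^0\in X$. For $k=0,1,2,\dots$:

1. For each $i\in I_\epsilon(x^k)$, compute a direction $d^{i,k}$ and a gap $\theta_{i,k}$ as in Algorithm 1, with $\nabla F_i(x^k)$ in place of $g^k$.
2. Stop if $\theta_k:=\max_{i\in I(x^k)}\theta_{i,k}$ is zero.
3. Set $x^{i,k}=x^k+\tau_{i,k}d^{i,k}$, where $\tau_{i,k}$ comes from rule (i) or (ii) applied to $d^{i,k}$ and $\theta_{i,k}$. Take $\tau_{i,k}=0$ if $\theta_{i,k}=0$.
4. Let $x^{k+1}$ be a point $x^{i,k}$ with the least value of $f$.

Near any $\bar x\in X$, only the indices in $I(\bar x)$ can attain the minimum in (10). Hence

$$f'(\bar x;d)=\min_{i\in I(\bar x)}\langle\nabla F_i(\bar x),d\rangle.\tag{11}$$

In particular, Algorithm 2 stops only at a d-stationary point. For infinite runs we recover [6, Thm. 8] and the rate asserted after it.

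▶ **Theorem 6.** *Let $f$ satisfy (10). Every cluster point of an infinite sequence generated by Algorithm 2 is d-stationary for (1), and the gaps $\theta_k$ satisfy (9).*

**Proof.** Let $i\in I_\epsilon(x^k)$ and $t\in[0,1]$. Since $f\le F_i$, the Taylor bound (4) for the single function $F_i$ gives

$$f(x^k+td^{i,k})\le F_i(x^k)-t\theta_{i,k}+\frac\ell p\|d^{i,k}\|^pt^p.$$

As in Lemma 3, $\tau_{i,k}$ minimizes one of the two sides (the right side when $\theta_{i,k}=0$). So for every $z\in X$,

$$f(x^{k+1})\le f(x^{i,k})\le F_i(x^k)-t\theta_{i,k}+\frac Cpt^p\le F_i(x^k)+t\langle\nabla F_i(x^k),z-x^k\rangle+\frac Cpt^p.\tag{12}$$

Taking $i\in I(x^k)$ with $\theta_{i,k}=\theta_k$ gives (6) for all $t\in[0,1]$, which is all that Appendix A.2 uses to prove (9). At $t=0$, it also shows that $\{f(x^k)\}$ is nonincreasing.

Let $\bar x$ be a cluster point, so that $f(x^k)\to f(\bar x)$, and let $i\in I(\bar x)$. Along a subsequence converging to $\bar x$, we eventually have $i\in I_\epsilon(x^k)$. Passing to the limit in (12), with $z$ and $t$ fixed, gives

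$$0\le t\langle\nabla F_i(\bar x),z-\bar x\rangle+\frac Cpt^p.$$

Divide by $t$, let $t\downarrow0$, and apply (11). ◀

## A Appendix

### A.1 Proof of Theorem 4

Sum (6) over the iterations $j=0,\dots,k$, with $t=\tau_j$. The function values telescope to at most $\Delta$, which proves (8).

Under the stepsize conditions, for each $\eta>0$ there is $J$ such that $\tau_j^\alpha\le\eta$ for $j\ge J$. Then $\sum_{j\le k}\tau_j^p\le J+\eta\sum_{j\le k}\tau_j$, so $\limsup_k\underline\theta_k\le C\eta/p$. Hence $\underline\theta_k\to0$.

It remains to show that *if $x^j\to\bar x$ and $\theta_j\to0$ along some sequence of indices, then $\bar x$ is C-stationary.* For $g^j\ne0$, inequality (3) with $h=-\delta g^j/\|g^j\|$ gives

$$\delta\|g^j\|\le2\sup_W|f|+\ell\delta^p/p.$$

We may therefore assume that $g^j\to\bar g$. For each fixed $h$ with $\bar x+h\in W$, inequality (3) passes to the limit, so $\bar g\in\partial^{\mathsf C}f(\bar x)$ by Proposition 2. The limit of (5) is $\langle\bar g,z-\bar x\rangle\ge0$ for all $z\in X$. ◀

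### A.2 Proof of Theorem 5

Average (6) over the iterations $0,\dots,k$, with one fixed $t\in[0,1]$:

$$t\,\underline\theta_k\le\frac{\Delta}{k+1}+\frac Cpt^p=\frac Cp\,(\alpha r_k+t^p).$$

Since $\underline\theta_k>0$, small values of $t$ show that $r_k>0$. Choose $t=\min\{1,r_k^{1/p}\}$. Then $t^p\le r_k$, so the right side is at most $Cr_k$. Dividing by $t$ gives (9).

Finally, (6) with $t=0$ shows that the bounded sequence $\{f(x^k)\}$ is nonincreasing, so $f(x^k)-f(x^{k+1})\to0$. By (6) again, $\limsup_k\theta_k\le Ct^\alpha/p$ for every $t\in(0,1]$. Thus $\theta_k\to0$, and the italicized claim in A.1 applies to every cluster point. ◀

### A.3 Convergence without the Hölder condition

The convergence theorems of [6] exclude the upper-$C^1$ case $\alpha=0$. The qualitative part of our argument covers it.

▶ **Proposition 7.** *Let Assumption 1 hold without (2b). If $\tau_k\to0$ and $\sum_k\tau_k=\infty$ in Algorithm 1, then $\underline\theta_k\to0$ and every cluster point of $\{x^{j(k)}\}$ is C-stationary. Under rule (ii), $\theta_k\to0$ and every cluster point of $\{x^k\}$ is C-stationary.*

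**Proof.** Let $\omega(\rho)$ be the supremum of $\|\nabla_xF(y,u)-\nabla_xF(x,u)\|$ over $u\in U$ and $x,y\in W$ with $\|y-x\|\le\rho$. This function is nondecreasing. By joint continuity on the compact set $\overline W\times U$, it is finite and tends to $0$ as $\rho\downarrow0$.

Redefine $R(h):=\|h\|\,\omega(\|h\|)$. Then (4) holds and $R(sh)/s\to0$, so the proof of Proposition 2 is unchanged. The italicized claim in A.1 also remains valid, with $\delta\omega(\delta)$ in place of $\ell\delta^p/p$. Inequality (6) becomes

$$t\theta_k\le f(x^k)-f(x^{k+1})+tD\,\omega(tD),$$

valid for $t=\tau_k$, and for every $t\in[0,1]$ under rule (ii). With vanishing nonsummable stepsizes, summation gives

$$\underline\theta_k\le\frac{\Delta+D\sum_{j\le k}\tau_j\,\omega(\tau_jD)}{\sum_{j\le k}\tau_j},$$

which tends to $0$ as in A.1, because $\omega(\tau_jD)\to0$. Under rule (ii), the argument of A.2 gives $\limsup_k\theta_k\le D\,\omega(tD)$ for every $t\in(0,1]$, so $\theta_k\to0$. In both cases, stationarity follows from the claim in A.1. ◀
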